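# A Trichotomy for Online Shortest Paths in Adversarially Chosen Graphs of Fixed Width, Assuming Noisy Parities Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The online shortest path problem with adversarial graphs and losses is at least as hard as learning parity with noise, even with two nodes per layer. We ask which graphs are responsible. Fix a width and a family of allowed connection patterns between consecutive layers. The adversary builds graphs of length $L$ from these patterns and may delete edges. We classify every such family by two decidable properties, called *merge* and *rotation*. Without a merge, a polynomial-time algorithm has regret $\mathrm{poly}(L)\sqrt T$. With a merge but no rotation, average regret $\epsilon$ is reached in time $\exp(\tilde O(\sqrt L)\log(1/\epsilon))$, but not in polynomial time. With a rotation, time $\exp(L^{1-\gamma})$ is insufficient for every $\gamma>0$. The upper bounds are unconditional. The lower bounds assume that noisy parity over each fixed prime field takes nearly exponential time.

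The classification extends to episodic Markov decision processes (MDPs) whose kernels are revealed after each step. In particular, the $\exp(\tilde O(\sqrt L)\log(1/\epsilon))$ bound holds for fixed-width graphs without crossing edges, and for stochastically monotone MDPs with a fixed number of actions and of states per layer. No mixing is needed, and the dynamics may change in every episode.

## 1 Introduction

A network seldom looks the same on two consecutive days: lanes close, links fail and arrival rates move. These changes may be unpredictable, but they respect a layout. Closing roads on a flat map does not create an overpass.

Abbasi-Yadkori et al. [1] proved that competing with the best routing policy in adversarially changing graphs is at least as hard as learning parity with noise. Their graphs consist of two lanes joined by overpasses, and a policy computes a parity by deciding where to swap lanes. Is the overpass essential? More generally, which layouts make the problem hard?

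We work in the following game. Fix a width $w\ge2$ and a finite set $\mathcal A$ of at least two actions. An episode passes through layers $0,\dots,L$, each containing the states $[w]=\{1,\dots,w\}$, which we call *lanes*.

1. Before play, the adversary fixes for each episode $t\le T$ a start lane $s_t$, kernels $m_{t,1},\dots,m_{t,L}$, and losses $\ell_{t,1},\dots,\ell_{t,L}:[w]\times\mathcal A\to[0,1]$.
2. Episode $t$ begins at $x_0=s_t$. At step $i=1,\dots,L$:

   (a) The learner sees $x_{i-1}$ and picks an action $a_i$.

   (b) It moves to $x_i\sim m_{t,i}(\cdot|x_{i-1},a_i)$, and $m_{t,i}$ is revealed.
3. After step $L$ the losses are revealed, and the learner pays $\sum_i\ell_{t,i}(x_{i-1},a_i)$.

A policy is a sequence $\pi=(\pi_1,\dots,\pi_L)$ of maps $\pi_i:[w]\to\mathcal A$. Randomized policies are mixtures of these, since no layer is visited twice. The regret $R_T(A,\pi)$ is the total loss of the learner $A$ minus the total loss of following $\pi$ in every episode.

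In the *shortest path problem*, each step is a bipartite graph in which every lane has an outgoing edge. An action names a preferred next lane, and a known default edge is used if the preferred one is absent. The loss is the weight of the edge taken. As in [1], the whole graph is shown at the beginning of the episode. One may think of $s_t$ as the only successor of the start node, and of the last layer as joined to the finish node.

### 1.1 Related Work

Even-Dar et al. [2] give an efficient algorithm for fixed dynamics. When both dynamics and losses are adversarial, the algorithms of [1] pay for the number of policies in running time, or for the number of distinct graphs in regret. Both numbers are in general $2^{\Theta(L)}$ in our setting. Later bounds, under weaker feedback, grow with the total corruption of the dynamics [3], or exponentially with the number of adversarial steps [4] or the episode length [5]. NP-hardness is known when the learner must commit to a policy without seeing the current dynamics [6, 7]. Kanade and Steinke [8] and Kale et al. [9] derive hardness for changing action sets from agnostic learning of disjunctions. We know of no earlier classification by the structure of the allowed graphs.

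The closest work in technique is by Aaronson et al. [10]. They show that regular languages have quantum query complexity and approximate degree $\Theta(1)$, $\tilde\Theta(\sqrt n)$ or $\Theta(n)$. Their $\tilde O(\sqrt n)$ bound applies to aperiodic monoids and builds on Schützenberger [11]. Lee and Santha [12] study its dependence on the monoid. We borrow from [10] the induction on rank, the search at several scales, and the use of sensitivity. For non-crossing graphs, the existence of polynomials of degree $\tilde O(\sqrt L)$ also follows from their theorem. In general it does not apply directly, because the monoid of transitions does not determine our three cases (Remark 6).

Low-degree approximation is a standard tool in agnostic learning [13]. For batch learning of disjunctions, Diakonikolas et al. [14] improve the exponent it gives from $n^{1/2}$ to $n^{1/3}$. The connection between planar graphs of constant width and circuits of constant depth is due to Barrington et al. [15].

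### 1.2 Our Contributions

We classify all families of connection patterns of fixed width, when the adversary may also delete edges. Informally, a family has a *merge* if a policy can decide between keeping two lanes in place and sending one into the other. It has a *rotation* if a policy can decide between keeping some lanes in place and permuting them.

First, we give an algorithm that runs in polynomial time when there is no merge, and in time exponential in roughly $\sqrt L$ when there is no rotation. It rests on two results. One reduces control to approximating the probability that a policy visits a state. The other shows that, without rotations, this probability is close to an explicit polynomial of degree $\tilde O(\sqrt L)$ in the policy, even if the adversary itself permutes the lanes.

Next, assuming that noisy parities take nearly exponential time, we show that both conditions are necessary. A merge excludes polynomial time, and a rotation forces nearly exponential time. Thus the construction of [1], with its analogues modulo other primes, is the only source of nearly exponential hardness in these families. We do not determine the exact complexity inside the middle case.

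**Organization:** Section 3 presents the algorithm and its guarantees. Section 4 states the trichotomy and proves the lower bounds. The upper bounds are proved in the appendices.

## 2 Notations

Constants may depend on $w$, $|\mathcal A|$ and the family $\mathcal F$ defined below. We take $L\ge2$ and $0<\epsilon\le1/2$, and $\tilde O$ hides powers of $\log L$. Inputs are rationals with $\mathrm{poly}(L)$ bits.

A *tile* is a set of edges $F\subseteq[w]\times[w]$ in which every lane has an outgoing edge. A map $\phi:[w]\to[w]$ *lies in* $F$ if $(x,\phi(x))\in F$ for all $x$. Let $\mathcal F$ be a nonempty family of tiles. A *word* is a nonempty finite sequence of its tiles. A *routing* of a word selects a map lying in each tile, and its *effect* is the composition of these maps. A pair $(\alpha,\beta)$ is a *choice* if $\alpha$ and $\beta$ are the effects of two routings of the same word.

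**Definition 1.** A choice $(\alpha,\beta)$ is

- a *merge* if there are lanes $u\ne v$ with $\alpha(u)=u$, $\alpha(v)=v$ and $\beta(u)=\beta(v)=v$;
- a *rotation* if there is a set $I\subseteq[w]$ on which $\alpha$ is the identity and $\beta$ is a non-identity permutation of $I$.

The choices form a finite semigroup, generated by the pairs of maps lying in a common tile. Hence both properties are decidable.

A rotation yields a merge. Take $u\in I$ with $v=\beta(u)\neq u$. Modify the second routing so that, on the nodes of the path from $v$ under the first routing, it follows that path. The path from $u$ meets this path by the last layer and then stays on it.

We say that $\mathcal F$ is *learned to accuracy $\epsilon$ in time* $\tau(L,\epsilon)$ if an algorithm, given $L$ and $\epsilon$, selects a horizon $T\geq1$ and plays $T$ episodes in total time $\tau(L,\epsilon)$, with $\mathbb E[R_T(A,\pi)]\le\epsilon T$ for every policy and every allowed sequence. Restarting gives regret at most $\epsilon T'+LT$ over any longer horizon $T'$.

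A real function of $\pi$ is a *polynomial of degree at most $D$* if it is a sum of functions that each depend on at most $D$ of the maps $\pi_1,\dots,\pi_L$. Fix a reference policy $o$, and let $\mathrm{supp}(\rho)=\{i:\rho_i\ne o_i\}$ for a policy $\rho$. Let $\chi_\rho(\pi)$ be the indicator that $\pi$ agrees with $\rho$ on $\mathrm{supp}(\rho)$. The $N=L^{O(D)}$ functions $\chi_\rho$ with $|\mathrm{supp}(\rho)|\le D$ form a basis for these polynomials. We write $f(\pi)=\langle\hat f,\chi(\pi)\rangle$. By Möbius inversion,

$$\hat f(\rho)=\sum_{U\subseteq\mathrm{supp}(\rho)}(-1)^{|\mathrm{supp}(\rho)\setminus U|}f(\rho^U),\tag{1}$$

where $\rho^U$ agrees with $\rho$ on $U$ and with $o$ elsewhere. Thus $N$ evaluations determine $\hat f$. If $f$ takes values in $[0,1]$, then $\|\hat f\|_2\le2^D\sqrt N$.

## 3 Episodic MDP Problems

A *table* is a deterministic kernel $\delta:[w]\times\mathcal A\to[w]$. It is *admissible* if one tile of $\mathcal F$ contains all the pairs $(x,\delta(x,a))$.

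**Assumption A1 (Tiled Dynamics).** Every kernel $m_{t,i}$ is a mixture of admissible tables.

Any kernel supported on a tile qualifies, because the entries of the table can be drawn independently. Given a kernel, such a mixture is found by a linear program of constant size.

Let $e=(i,x,a)$ range over the $n=Lw|\mathcal A|$ triples of step, lane and action. Let $\mu_t^\pi(e)$ be the probability that $\pi$ begins step $i$ of episode $t$ in lane $x$ and plays $a$. It depends only on kernels revealed before step $i$. Our algorithm, shown in Figure 1, approximates $\pi\mapsto\mu_t^\pi(e)$ by a polynomial and uses the coefficients as features.

```
Input: a degree D. Set θ_1 = 0 in R^N.
for t = 1, ..., T do
    for i = 1, ..., L do
        For each e = (i,x,a), build a [0,1]-valued polynomial f_{t,e} of
          degree at most D that approximates the map π -> μ_t^π(e).
        Let Φ_t(e) be its coefficient vector, and S_t(e) = <Φ_t(e), θ_t>.
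        Let σ_t(a|i,x) be proportional to max{S_t(i,x,a), 0},
          or uniform if all these numbers vanish.
        Play an action drawn from σ_t at the current lane.
    end for
    Compute the value functions V_t, Q_t of σ_t in episode t.
    For each e = (i,x,a), set h_t(e) = V_t(i,x) - Q_t(i,x,a) if S_t(e) >= 0,
      and h_t(e) = L otherwise.
    θ_{t+1} = θ_t + Σ_e h_t(e) Φ_t(e).
end for
```

Figure 1: PRM: Polynomial Regret Matching

The polynomials are specified in Appendix A, where the following guarantees are proved.

**Theorem 2.** *Fix $w$, $\mathcal A$ and $\mathcal F$, and let Assumption A1 hold.*

*(a) If $\mathcal F$ has no merge, PRM uses $L^{O(1)}$ arithmetic operations per episode, and $\mathbb E[R_T(\mathrm{PRM},\pi)]\le L^{O(1)}\sqrt T$ for all $\pi$ and $T$.*

*(b) If $\mathcal F$ has no rotation, PRM learns $\mathcal F$ to accuracy $\epsilon$ in time*

$$\exp\Big(O\big(\sqrt L\,(\log L)^{7w+1}\log(L/\epsilon)\big)\Big).$$

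A tile is *non-crossing* if it has no two edges $(x,y),(x',y')$ with $x<x'$ and $y>y'$. A kernel is *monotone* if $m(\cdot|x',a')$ stochastically dominates $m(\cdot|x,a)$ for all $x<x'$ and all $a,a'$.

**Corollary 3.** *For fixed $w$ and $\mathcal A$, the bound of Theorem 2(b) holds whenever all kernels are monotone. In particular, it holds for shortest paths in non-crossing graphs of fixed width.*

For example, a controlled birth–death queue with a fixed buffer is monotone if its up and down probabilities are at most $1/2$. Subject to this, the adversary may choose them separately for every episode, step, state and action.

### 3.1 Proof Sketch

The expected regret in an episode is a linear function of $\mu_t^\pi$, whose coefficients are the differences $V_t-Q_t$. If $\mu_t^\pi$ is nearly linear in $\chi(\pi)$, then so is the total regret, and it suffices to keep the single vector $\theta_t$ short. The rule in Figure 1 does this. It adapts regret matching [16] and its state-by-state use in games [17]. The treatment of negative scores resembles the surrogate losses of [18].

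The main work is to find the polynomials. Given tables $\delta_1,\dots,\delta_j$ and a policy $\pi$, write

$$\phi_i(x)=\delta_i(x,\pi_i(x)),\qquad \phi_{i,j}=\phi_j\circ\dots\circ\phi_{i+1},$$

where $\phi_{i,i}$ is the identity.

**Theorem 4.** *Fix admissible tables $\delta_1,\dots,\delta_j$ with $j\le L$, and lanes $s,x$. Let $f(\pi)=\mathbb I\{\phi_{0,j}(s)=x\}$.*

*(a) If $\mathcal F$ has no merge, $f$ is a polynomial of degree $O(1)$.*

*(b) If $\mathcal F$ has no rotation, some polynomial of degree $O(\sqrt L(\log L)^{7w})$ is within $1/3$ of $f$ at every policy. Given the tables, it can be evaluated in time $2^{O(\log^2L)}$.*

For (b), we compute $\phi_{i,j}$ by downward induction on the size $r$ of its image. Once only $r$ paths survive, the *set* of lanes they occupy in any layer can be read off from maps with larger images. What remains is to decide which path occupies which lane. Without rotations, this matching is forced by the graph except at a bounded number of steps. Those steps depend on the policy, and we locate them by binary search on a potential function. The proof is in Appendix B.

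## 4 Shortest Path Problems with Tiled Graphs

In the shortest path problem for $\mathcal F$, each step is a tile of $\mathcal F$ from which the adversary may delete edges, leaving at least one edge out of each lane. Assumption A1 then holds with $\mathcal A=[w]$.

For a prime $p$, the problem $\mathrm{LPN}_p(d)$ is to distinguish, with advantage at least $1/4$, two sources of independent samples $(x,y)$ with $x$ uniform in $\mathbb F_p^d$. In the *null* source, $y$ is uniform and independent of $x$. In the *planted* source, $y=\langle x,z\rangle+\nu$ for a secret $z$ drawn uniformly once. The independent noise $\nu$ is zero with probability $7/8$ and is otherwise a uniform nonzero element.

**Assumption A2 (Noisy Parity).** For every fixed prime $p$ and $\gamma\in(0,1)$, no randomized algorithm solves $\mathrm{LPN}_p(d)$ in time $\exp(O(d^{1-\gamma}))$.

The best known running time is $2^{O(d/\log d)}$, by the method of Blum et al. [19]. We use only primes $p\le w$.

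**Theorem 5.** *Fix $w$ and a family $\mathcal F$. Exactly one of the following cases applies. The upper bounds are unconditional, and the lower bounds hold under Assumption A2 for every $\gamma\in(0,1)$.*

*(i) $\mathcal F$ has no merge. It is learned in time $\mathrm{poly}(L,1/\epsilon)$.*

*(ii) $\mathcal F$ has a merge but no rotation. It is learned in time $\exp(\tilde O(\sqrt L)\log(1/\epsilon))$. It cannot be learned to accuracy $1/L$ in time $\exp(O(\log^{2-\gamma}L))$.*

*(iii) $\mathcal F$ has a rotation. It cannot be learned to accuracy $1/8$ in time $\exp(O(L^{1-\gamma}))$.*

*This holds both for the shortest path problem and for the MDP problem under Assumption A1 with any fixed set of at least two actions.*

The theorem follows from Theorem 2 and Theorem 7 below. Here are some examples.

- The tile $\{(1,2),(1,3),(2,1),(3,1)\}$ is in case (i). Lanes 2 and 3 always coalesce, and neither ever meets the path from lane 1.
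- The strip with edges $(x,x)$ and $(x,x+1)$ is non-crossing and has a merge, so it is in case (ii). Adding the single edge $(w,1)$ closes it into a cylinder, which is in case (iii).
- On two lanes, case (iii) occurs exactly when $\mathcal F$ contains the complete tile $K_{2,2}$ used in [1]. Every other tile contains at most one permutation.

**Remark 6.** Consider three families on two lanes: the four maps regarded as tiles, all tiles other than $K_{2,2}$, and $\{K_{2,2}\}$. Each realizes the full monoid of maps on $\{1,2\}$, yet they fall into cases (i), (ii) and (iii) respectively. Permutations matter only when the policy has a say in which one is applied.

### 4.1 Hardness Results

**Theorem 7.** *Suppose that $\mathcal F$ is learned in time $\tau(L,\epsilon)$.*

*(a) If $\mathcal F$ has a rotation, then for some prime $p\le w$, $\mathrm{LPN}_p(d)$ is solved in time $\mathrm{poly}(L)\,\tau(L,1/8)$ with $L=O(d)$.*

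*(b) If $\mathcal F$ has a merge, $\mathrm{LPN}_2(d)$ is solved in time $\mathrm{poly}(L)\,\tau(L,1/L)$ with $L=2^{O(\sqrt d)}$.*

*Proof.* Fix two routings of one word, with effects $\alpha$ and $\beta$. An *open gadget* contains the edges of both routings. A *closed gadget* contains only those of the first. Both are allowed graphs of constant length.

A policy *requests* $\alpha$ or $\beta$ in a gadget by naming the edges of the corresponding routing. The gadget applies $\beta$ if it is open and $\beta$ is requested, and applies $\alpha$ otherwise. In the MDP version, one action follows the first routing, and all other actions follow the second whenever the gadget is open. A loss that depends on the final lane is placed on the edges entering that lane. All other losses are zero.

(a) This extends the reduction of [1]. Repeating the word replaces $(\alpha,\beta)$ by a power, so we may assume that $\beta$ has prime order $p$ on $I$. Choose $u\in I$ moved by $\beta$. The lanes $u_j=\beta^j(u)$, $j\in\mathbb F_p$, are distinct, and $\alpha$ fixes them.

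Concatenate $d(p-1)^2$ gadgets, indexed by $(i,a,b)\in[d]\times[p-1]^2$. Identify $\mathbb F_p$ with $\{0,\dots,p-1\}$. Given a sample $(x,y)$, open gadget $(i,a,b)$ exactly when $a\le x_i$. Start in lane $u_0$. Charge $0$ for ending in $u_y$, and $1$ otherwise.

The policy that requests $\beta$ exactly when $b\le z_i$ ends in $u_{\langle x,z\rangle}$. Under the planted source its expected loss is $1/8$, so the learner's expected average loss is at most $1/4$. Under the null source, $y$ is independent of the learner's path, so the expected loss is at least $1-1/p\ge1/2$. Reporting the loss of a uniformly chosen episode gives advantage at least $1/4$.

(b) Let $q=\max\{4,\lceil\sqrt d\rceil\}$. Pad $x$ and $z$ with zeros, and split each into $q$ blocks $x^{(j)},z^{(j)}\in\mathbb F_2^q$. Concatenate merge gadgets indexed by $(j,a,b)\in[q]\times\mathbb F_2^q\times\mathbb F_2$. Then $8\cdot2^q\le L=O(q2^q)$.

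Given $(x,y)$, draw independent uniform bits $b_1,\dots,b_q$, and open exactly the gadgets $(j,x^{(j)},b_j)$. Start in lane $u$. Charge $\xi=y+\sum_jb_j \bmod 2$ for ending in $u$, and $1/2$ otherwise. Under the null source, $\xi$ is uniform and independent of the graph, so the learner's expected loss is $1/2$.

Under the planted source, consider the policy that requests $\beta$ in gadget $(j,a,b)$ exactly when $\langle a,z^{(j)}\rangle\ne b$. It ends in $u$ if and only if $b_j=\langle x^{(j)},z^{(j)}\rangle$ for all $j$. This event has probability $2^{-q}$, is independent of $\nu$, and implies $\xi=\nu$. The policy therefore has expected loss $\frac12-\frac38 2^{-q}$.

At accuracy $1/L$, the learner's expected average loss is then at most $\frac12-\frac14 2^{-q}$. By Hoeffding's inequality, the mean of $O(4^q)$ runs on fresh samples distinguishes the sources. □

### 4.2 Non-Crossing Graphs

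Under Assumption A2, no single quasi-polynomial bound covers case (ii), even at constant accuracy. The proof trades one lane for one level of a formula, in the spirit of [15].

**Theorem 8.** *Fix $w\ge3$ and $\gamma\in(0,1)$. Under Assumption A2, the family of all non-crossing tiles on $w$ lanes cannot be learned to accuracy $1/8$ in time $\exp(O(\log^{w-1-\gamma}L))$.*

*Proof.* A *test* for a predicate of $(x,z)$ consists of a non-crossing graph depending only on $x$ and a policy depending only on $z$. Their effect must fix lane 1. It must also fix lane 2 if the predicate holds, and send lane 2 to lane 1 otherwise. Concatenating tests gives a test for the conjunction.

A test on $k$ lanes is negated using one more lane and two more steps. Place its mirror image on lanes $2,\dots,k+1$, via $j\mapsto k+2-j$, and let lane 1 run straight beside it. Precede this by the map that fixes 1 and sends every other lane to $k$. Follow it by the map that sends $k+1$ to 2 and every other lane to 1. No edges cross.

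For $x,z\in\mathbb F_2^q$ and a fixed bit $b$, the predicate $\langle x,z\rangle=b$ has a test on two lanes. Use one step for each $a\in\mathbb F_2^q$, containing both straight edges, and also the edge $(2,1)$ when $a=x$. The policy requests that edge when $\langle a,z\rangle\ne b$. Two actions suffice for this.

For vectors made of $q$ blocks, the predicate $\langle x,z\rangle=b$ is equivalent to

$$\bigwedge_{b_1+\dots+b_q\ne b}\ \neg\bigwedge_{j=1}^q\big[\langle x^{(j)},z^{(j)}\rangle=b_j\big].$$

So one more lane multiplies the dimension by $q$ and the length by at most $q2^q$. On $w$ lanes we obtain a test for $\langle x,z\rangle=0$ in dimension $q^{w-1}$, of length $L=2^{O(q)}$.

Start in lane 2. Charge $0$ for ending in lane $2-y$, and $1$ otherwise. As in Theorem 7(a), the learner solves $\mathrm{LPN}_2(d)$ for $q=\lceil d^{1/(w-1)}\rceil$. The time is $\exp(O(q^{w-1-\gamma}))$, contrary to Assumption A2. □

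**Remark 9.** Chain $k=\Omega(L)$ merge gadgets, open those in a set $X$, and request $\beta$ in a set $Z$. The path ends in $u$ exactly when $X\cap Z=\emptyset$. Any linear space that approximates all these functions pointwise to within a small constant has dimension $2^{\Omega(\sqrt k)}$ [20]. Thus other features with the same pointwise guarantee cannot improve the exponent $1/2$ in any family of case (ii). A different method, perhaps along the lines of [14], might. We leave this open.

## A Proofs of Section 3

We use the standard method of *error reduction*. Suppose that a polynomial $P$ of degree $D$ is within $1/3$ of a Boolean function. Then $\tilde P=(3P+1)/5$ lies in $[0,2/5]$ or in $[3/5,1]$, according to the value of that function. The expression $\mathbb P(\mathrm{Bin}(k,\tilde P)>k/2)$ is a polynomial of degree at most $kD$ with values in $[0,1]$. By Hoeffding's inequality its error is at most $e^{-k/50}$. So error $\eta$ costs a factor $O(\log(1/\eta))$ in degree.

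### A.1 Proof of Theorem 2

In Figure 1, $V_t(i,x)$ is the expected loss of $\sigma_t$ over steps $i,\dots,L$ of episode $t$, starting from lane $x$. The value $Q_t(i,x,a)$ is the same quantity when the first action is $a$. We set $V_t(L+1,\cdot)=0$.

**Lemma 10.** *Suppose that the polynomials $f_{t,e}$ depend only on $s_t$, the revealed kernels, and internal randomness. Then for every $\pi$,*

$$\mathbb E[R_T(\mathrm{PRM},\pi)]\le Ln\,2^DN\sqrt T+L\sum_{t,e}\mathbb E\big|f_{t,e}(\pi)-\mu_t^\pi(e)\big|.$$

*Proof.* Condition on that internal randomness. The rules $\sigma_t$ are then fixed, because the updates do not use the realized trajectories. Put $g_t(i,x,a)=V_t(i,x)-Q_t(i,x,a)\in[-L,L]$. Along a trajectory of $\pi$,

$$\mathbb E\,g_t(i,x_{i-1},a_i)=\mathbb E\big[V_t(i,x_{i-1})-V_t(i+1,x_i)-\ell_{t,i}(x_{i-1},a_i)\big].$$

Summing over $i$ shows that the expected regret in episode $t$ is $\sum_e\mu_t^\pi(e)g_t(e)$. This is the usual performance difference identity (compare [2]).

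Let $G_t=\sum_eh_t(e)\Phi_t(e)$. Since $\mu_t^\pi\ge0$, $g_t\le h_t$ and $|h_t|\le L$,

$$\sum_e\mu_t^\pi(e)g_t(e)\le\sum_e\mu_t^\pi(e)h_t(e)\le\langle G_t,\chi(\pi)\rangle+L\sum_e\big|f_{t,e}(\pi)-\mu_t^\pi(e)\big|.\tag{2}$$

For each $(i,x)$ we have $\sum_a\sigma_t(a|i,x)g_t(i,x,a)=0$. By the definition of $\sigma_t$, this gives $\sum_e\max\{S_t(e),0\}\,g_t(e)=0$. Hence

$$\langle\theta_t,G_t\rangle=\sum_eS_t(e)h_t(e)=L\sum_{e:\,S_t(e)<0}S_t(e)\le0.\tag{3}$$

Moreover $\|G_t\|_2\le H:=Ln2^D\sqrt N$. By (3), $\|\theta_{t+1}\|_2^2\le\|\theta_t\|_2^2+H^2$. Therefore

$$\sum_t\langle G_t,\chi(\pi)\rangle=\langle\theta_{T+1},\chi(\pi)\rangle\le H\sqrt T\sqrt N.$$

Sum (2) over $t$ and take expectations. □

To control bit lengths, round each $h_t(e)$ up to a multiple of $1/T$. This preserves (2) and the bound $\|G_t\|_2\le H$, and moves $G_t$ by at most $H/T$. Since $\|\theta_t\|_2\le TH$, the bound in (3) becomes $H^2$. The first term of Lemma 10 grows by at most a factor $\sqrt3$.

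*Proof of Theorem 2.* For each step, independently draw a table from the mixture representing its kernel. For $e=(i,x,a)$,

$$\mu_t^\pi(e)=\mathbb E\big[\mathbb I\{\phi_{0,i-1}(s_t)=x\}\big]\cdot\mathbb I\{\pi_i(x)=a\}.\tag{4}$$

(a) By Theorem 4(a) and (4), the map $\pi\mapsto\mu_t^\pi(e)$ has degree $D=O(1)$. Take it as $f_{t,e}$. Its values are computed by dynamic programming, and its coefficients by (1). Lemma 10 applies with no approximation error.

(b) Put $\eta=\epsilon/(4Ln)$. Whenever a kernel is revealed, draw $M=\lceil\eta^{-2}\rceil$ independent tables from it. Before step $i$, this gives $M$ independent sequences of $i-1$ tables.

For each sequence, take the polynomial of Theorem 4(b) and reduce its error to $\eta$. Let $f_{t,e}$ be the average of the results, multiplied by $\mathbb I\{\pi_i(x)=a\}$. It has values in $[0,1]$ and degree

$$D=O\big(\sqrt L(\log L)^{7w}\log(L/\epsilon)\big).$$

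For each fixed $\pi$, (4) gives $\mathbb E|f_{t,e}(\pi)-\mu_t^\pi(e)|\le\eta+M^{-1/2}\le2\eta$. Take $T=\lceil(4Ln2^DN/\epsilon)^2\rceil$. Each term of Lemma 10 is then at most $\epsilon T/2$, even after rounding. Computing the coefficients by (1), the total time is $L^{O(D)}\mathrm{poly}(1/\epsilon)$. □

### A.2 Proof of Corollary 3

Let $\mathcal F$ consist of all non-crossing tiles. Every effect is a nondecreasing map, and a nondecreasing permutation of a set of lanes is the identity. So $\mathcal F$ has no rotation.

Given a monotone kernel $m$, draw one uniform $U\in(0,1)$, and let $\delta(x,a)$ be the $U$-quantile of $m(\cdot|x,a)$. Each entry has the required distribution, and $\delta(x,a)\le\delta(x',a')$ whenever $x<x'$. Thus $\delta$ is admissible, and Theorem 2(b) applies. □

## B Proof of Theorem 4

The tables are fixed throughout this appendix. The maps $\phi_i$ and $\phi_{i,j}$ are functions of $\pi$.

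### B.1 Families without Merges

Fix $\pi$, and let $P(l)=\phi_{0,l}(s)$ be its path. Call step $i$ *sensitive* if changing $\pi_i$ alone can change the endpoint $P(j)$. Such a change may be confined to the action at lane $P(i-1)$. For each sensitive step fix such a change, and let $P^i$ be the resulting path.

The path $P^i$ agrees with $P$ up to layer $i-1$. It differs from $P$ in every layer $i,\dots,j$, since the two paths would stay together after meeting.

Color each pair $i<i'$ of sensitive steps by the pair of distinct lanes

$$\big(P(i'-1),\,P^i(i'-1)\big).$$

There are fewer than $w^2$ colors. By Ramsey's theorem, if the number of sensitive steps exceeds a constant depending on $w$, there are $i<i'<i''$ whose three pairs have one color $(u,v)$.

Let $\alpha$ be the map from layer $i'-1$ to layer $i''-1$ under $\pi$. Let $\beta$ be that map after the change at step $i'$. The paths $P$, $P^i$ and $P^{i'}$ show, respectively, that $\alpha(u)=u$, $\alpha(v)=v$ and $\beta(u)=v$. The change concerns only lane $u$ of layer $i'-1$, so $\beta(v)=\alpha(v)=v$. This is a merge.

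Without a merge, then, every policy has $O(1)$ sensitive steps. Encode each $\pi_i$ by a constant number of bits, using a surjection. This turns $f$ into a Boolean function of sensitivity $O(1)$: at each input, only $O(1)$ single-bit flips change its value. By Huang's theorem [21], the degree of a Boolean function is at most the square of its sensitivity. Choosing one code word for each value of $\pi_i$ proves part (a). □

### B.2 Families without Rotations

Say that a finite-valued function of $\pi$ has *cost* at most $D$ if the indicator of each of its values is within $1/3$ of a polynomial of degree at most $D$. The next lemma collects two standard facts. The second is the Chebyshev construction of Nisan and Szegedy [22].

**Lemma 11.** *(a) Consider a decision tree of depth $q\ge1$ whose queries take $O(1)$ values and have cost at most $D$. Its output has cost $O(q^2D)$.*

*(b) The OR of $k$ Boolean functions of cost at most $D$ has cost $O(\sqrt k\log(2k)\,D)$.*

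*Proof.* (a) Suppose that each query takes at most $C$ values. Reduce all errors to $1/(3qC^q)$. For each leaf, multiply the approximate indicators of the answers leading to it. Each product has error at most $1/(3C^q)$ and degree $O(q^2D)$. Add the products over the at most $C^q$ leaves with a given output.

(b) Reduce all errors to $1/(54k)$, and let $Y$ be the sum of the $k$ polynomials. Then $Y\in[0,1/54]$ if the OR is false, and $Y\in[3/4,k]$ otherwise. Let $C_b$ be the Chebyshev polynomial of degree $b=\lceil2\sqrt k\rceil$, and put

$$P(y)=C_b\Big(\frac{k-y}{k-3/4}\Big)\Big/\,C_b\Big(\frac{k}{k-3/4}\Big).$$

Since $C_b(1+z)\ge1+b^2z$ for $z\ge0$, the denominator is at least 4. Thus $P(0)=1$, $|P|\le1$ on $[0,k]$, and $|P|\le1/4$ on $[3/4,k]$. Markov's inequality for polynomials gives $|P'|\le2b^2/k\le18$ on $[0,k]$. Hence $1-P(Y)$ is within $1/3$ of the OR. □

We now define the potential. For layers $i\le j$ and sets $I,J\subseteq[w]$ of equal size, let $\Lambda(i,I;j,J)$ be the set of bijections $I\to J$ that are restrictions of $\phi_{i,j}$ under some policy. Policies can be chosen independently on disjoint sets of steps, so

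$$\Lambda(j,J;k,K)\circ\Lambda(i,I;j,J)\subseteq\Lambda(i,I;k,K).\tag{5}$$

Write $(i,I)\Rightarrow(j,J)$ if $|\Lambda(i,I;j,J)|\ge2$. This requires $i<j$. Let $\kappa(j,J)$ be the largest number of arrows in a chain ending at $(j,J)$. Both $\Lambda$ and $\kappa$ are independent of $\pi$, and dynamic programming computes them from the tables in polynomial time.

**Lemma 12.** *(a) If $\Lambda(i,I;j,J)\ne\emptyset$, then $\kappa(i,I)\le\kappa(j,J)$. If equality holds, this set has exactly one element.*

*(b) If $\mathcal F$ has no rotation, then $\kappa<2^w$ everywhere.*

*Proof.* (a) Distinct bijections remain distinct after composition with a fixed bijection. By (5), the last arrow of a chain ending at $(i,I)$ can therefore be redirected to $(j,J)$. If $|\Lambda(i,I;j,J)|\ge2$, the chain can instead be extended by one arrow.

(b) A chain with $2^w$ arrows repeats some set $I$, say at layers $i<j$. By (5), $(i,I)\Rightarrow(j,I)$. The tables between these layers lie in the tiles of a word. Hence there is a choice $(\alpha,\beta)$ whose maps restrict to distinct permutations of $I$.

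Repeating the word $k=w!$ times gives the choice $(\alpha^k,\alpha^{k-1}\beta)$. On $I$, the first map is the identity and the second is $\alpha^{-1}\beta$, which is not. This is a rotation. □

From now on $\mathcal F$ has no rotation. The *rank* of an interval $[i,j]$ is the size of the image of $\phi_{i,j}$. Passing to a subinterval cannot decrease the rank. Define

$$E_r(i,j)=\begin{cases}\phi_{i,j}&\text{if $[i,j]$ has rank at least } r,\\ \bot&\text{otherwise.}\end{cases}$$

**Lemma 13.** *For $r\in[w]$ and $i\le j$, there is a decision tree of depth $O(\log^2L)$ whose output is a map $\Gamma_r(i,j)$ that equals $\phi_{i,j}$ whenever $[i,j]$ has rank at least $r$. It queries only single-step maps $\phi_l$, and $E_{r+1}$ on subintervals of $[i,j]$.*

*Proof.* Query $E_{r+1}(i,j)$, and output it if it is not $\bot$. Otherwise we may assume that the rank is exactly $r$.

*The initial segment.* By binary search, find the least $k\in[i,j]$ with $E_{r+1}(i,k)=\bot$. The map $\phi_{i,k}$ is the identity if $k=i$, and is $\phi_k\circ E_{r+1}(i,k-1)$ otherwise. For every $l\in[k,j]$, the image $I_l$ of $\phi_{i,l}$ has exactly $r$ elements.

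*The occupied lanes.* Any one set $I_l$ can be found with $O(\log L)$ queries. Find the largest $h\in[i,l]$ with $E_{r+1}(h,l)=\bot$. The map $\phi_{h,l}$ is the identity if $h=l$, and is $E_{r+1}(h+1,l)\circ\phi_{h+1}$ otherwise. Its image contains $I_l$ and has at most $r$ elements, so it equals $I_l$.

*The matching.* For $k\le l\le l'\le j$, the map $\phi_{l,l'}$ restricts to a bijection $I_l\to I_{l'}$. By Lemma 12, the sequence $\kappa(l,I_l)$ is nondecreasing and takes at most $2^w$ values. At most $2^w$ binary searches split the layers $k,\dots,j$ into maximal stretches on which it is constant. This takes $O(\log^2L)$ queries.

On a stretch $[l,l']$, the restriction of $\phi_{l,l'}$ to $I_l$ is the unique element of $\Lambda(l,I_l;l',I_{l'})$. Query the single steps between consecutive stretches. Composing all these bijections with $\phi_{i,k}$ gives $\phi_{i,j}$.

If the rank is below $r$, the procedure may meet inconsistent answers or exceed its query budget. In that event it stops and outputs the identity. □

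*Proof of Theorem 4(b).* Let $K=C\log^7L$ for a sufficiently large constant $C$. We prove by downward induction on $r$ that

$$\mathrm{cost}\big(E_r(i,j)\big)\le K^{w+1-r}\sqrt{j-i}.\tag{6}$$

If $r=w+1$ or $i=j$, the function is constant. Suppose that (6) holds for $r+1$, and let $m=j-i\ge1$. Single-step maps have cost at most 1. By Lemmas 11(a) and 13, the function $\Gamma_r$ on an interval of length $m'\ge1$ has cost

$$O\big(\log^4L\cdot K^{w-r}\sqrt{m'}\big).\tag{7}$$

It remains to decide whether $[i,j]$ has rank below $r$. Halve the interval recursively down to single steps, and attach an *alarm* to every interval in the resulting tree. A single step raises its alarm if its rank is below $r$. An interval $[a,b]$ with halves $[a,h]$ and $[h,b]$ raises its alarm if the image of $\Gamma_r(h,b)\circ\Gamma_r(a,h)$ has fewer than $r$ elements.

If $[i,j]$ has rank at least $r$, then so do all its subintervals. All values of $\Gamma_r$ are then correct, and no alarm is raised. If $[i,j]$ has rank below $r$, take a minimal interval in the tree with rank below $r$. Either it is a single step, or $\Gamma_r$ is correct on both its halves. In both cases its alarm is raised. Therefore $E_r(i,j)$ equals $\bot$ if some alarm is raised, and equals $\Gamma_r(i,j)$ otherwise.

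At depth $k\le\lceil\log_2m\rceil$, the tree has at most $2^k$ intervals, each of length at most $\lceil m/2^k\rceil\le3m/2^k$. By (7) and Lemma 11, the OR of their alarms has cost

$$O\Big(\sqrt{2^k}\,\log L\cdot\log^4L\cdot K^{w-r}\sqrt{3m/2^k}\Big)=O\big(\log^5L\cdot K^{w-r}\sqrt m\big).$$

A decision tree of depth $O(\log L)$ queries these ORs and $\Gamma_r(i,j)$, and outputs $E_r(i,j)$. By Lemma 11(a), its cost is $O(\log^7L\cdot K^{w-r}\sqrt m)$. This proves (6). Since $E_1(0,j)=\phi_{0,j}$ determines $f$, the degree bound follows.

Finally, the construction nests $O(w)$ applications of Lemma 11. Each involves either an explicit tree with $2^{O(\log^2L)}$ leaves or an OR of at most $2L$ functions. The result is an arithmetic formula of size $2^{O(\log^2L)}$, with rational constants of polynomial length, whose inputs are indicators of values of single-step maps. It can be built from the tables and evaluated exactly in time $2^{O(\log^2L)}$. □
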